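\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ef}{\varepsilon_{\mathrm{feas}}}
\newcommand{\ed}{\varepsilon_{\mathrm{dist}}}
\newcommand{\sm}{\sigma_{\min}}
\newcommand{\yre}{y^{\mathrm{re}}}

\begin{document}

\title{Inexact Restoration in metric spaces at optimal cost\\ without error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Birgin, Kreji\'c, and Mart\'{\i}nez proved that Inexact Restoration finds an approximate critical point of an inexactly evaluated function on a metric space in $O(\ef^{-1}+\ed^{-\nu})$ iterations. Their theorem does not say how much of the work can be done at low precision. We obtain its conclusion with $\ed=0$ and $O(\log \ef^{-1})$ restorations, and we bound the total cost, each operation being charged according to its precision. The new algorithm knows no error bounds. It audits its steps at randomly chosen finer precisions and keeps a record of the discrepancies. Its expected cost is at most a constant times the cost of using, at each stage of the descent, the cheapest precision that resolves the available decrease, plus a number of operations at the final precision that does not depend on the tolerances. A lower bound for all randomized methods shows that this is optimal up to absolute constants in cost and accuracy. For the case of inexpensive models, we give a deterministic method whose number of function evaluations is bounded independently of all the tolerances.\\

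\noindent
\textbf{Key words:} Inexact Restoration, derivative-free optimization, variable precision, complexity, lower bounds.\\

\noindent
\textbf{Mathematics Subject Classification:} 65K05, 65Y20, 90C30, 90C56, 90C60.
\end{abstract}

\section{Introduction}

When an objective function comes from a simulation, the price of a value depends on the precision requested. A good method should work at a coarse precision while that precision gives true progress, and leave it when it does not. The difficulty is to recognize this moment. A coarse function may go on decreasing long after the accurate one has stopped, and the precisions immediately above it may share its error.

Error bounds remove the difficulty. They allow one to keep the error below a fraction of a criticality measure, as in the work of Carter~\cite{carter} and in dynamic accuracy methods~\cite{bgmt,gst}. When the relation between cost and error is known, one can also optimize the allocation of precision~\cite{ahh,pj,suv,vg}. For global multi-fidelity optimization by tree search, Fiegel, Gabillon, and Valko~\cite{fgv} dispense with this knowledge at the expense of logarithmic factors.

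Inexact Restoration, introduced for constrained problems in~\cite{mp}, was adapted in~\cite{km,bkm18,bkm20} to the situation in which no error bound is available. Later versions deal with finite sums~\cite{bkmo}, inexact constraints~\cite{blm}, and random models~\cite{mr}. The work closest to ours is that of Birgin, Kreji\'c, and Mart\'{\i}nez~\cite{bkm}, in which the domain is a metric space and derivatives are replaced by regularized surrogate models. Its main theorem bounds the number of iterations and, as far as we know, has not been improved in that generality. It leaves open the possibility that almost all evaluations take place at the most expensive precision.

In this paper we strengthen that theorem. We show that, up to absolute constants and a few operations at the final precision, a method without error bounds can be as economical in the worst case as any method that has them. Instead of comparing the current precision only with a restored one, we compare it with a random number of finer precisions. The probabilities are small enough for these audits to cost a constant multiple of the ordinary work. They are large enough for all the work done on misleading data to cost, on average, a constant multiple of one accurate evaluation.

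Several ingredients are borrowed. The regularized subproblems are those of~\cite{bkm}. Model decrease as a measure of criticality in metric spaces was studied by Drusvyatskiy, Ioffe, and Lewis~\cite{dil}. Random truncation of a hierarchy of precisions is familiar from unbiased estimation~\cite{rg} and is used for convex optimization in~\cite{pj}; here it serves to detect errors, and nothing is averaged. The lower bound uses a hidden chain, as is customary in oracle complexity (see, for instance,~\cite{cdhs}).

Section~\ref{problem} states the problem and the contributions. The algorithm is defined in Section~\ref{main} and its cost is estimated in Section~\ref{cost}. Section~\ref{lower} contains the lower bound and Section~\ref{cheap} treats inexpensive models. The results are gathered in Section~\ref{condensed}, and Section~\ref{final} discusses their limits.\\

\noindent
\textbf{Notation.} We write $q=p+1>0$ for the order of the regularization and $\|\cdot\|_\infty$ for the supremum norm. Empty sums are zero.

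\section{Main problem and contributions}\label{problem}

Let $(\Omega,d)$ be a metric space, $Y$ a set of precisions, $h:Y\to[0,\infty)$, and $f:\Omega\times Y\to\R$. Smaller values of $h$ stand for better precision. The problem is to minimize $f(x,y)$ over $x\in\Omega$ with $h(y)=0$.

In~\cite{bkm} it is assumed that $h$ is bounded, that $f\ge f_{\min}$, and that at each iterate $(x,y)$ one can compute $\yre$ such that
\begin{align}
h(\yre)&\le r\,h(y),\label{erre}\\
f(x,\yre)&\le f(x,y)+\beta h(y),\label{beta}
\end{align}
where $r\in(0,1)$ and $\beta>0$ are given. It is also assumed that the functions $F=f(\cdot,y)+\alpha d(\bar x,\cdot)^\nu$ have models $M$ with
\begin{equation}\label{oldmodel}
M(x,x)=F(x),\qquad F(z)\le M(x,z)+L\,d(x,z)^{q},
\end{equation}
and that $M(x,\cdot)+\sigma d(x,\cdot)^q$ can be minimized for $\sigma>0$. We understand $L$ to be common to all these functions. A point $x$ is \emph{$\eta$-$(M,p)$-critical} for $F$ if, for some $\sigma\in[0,2L]$, the function $M(x,\cdot)+\sigma d(x,\cdot)^q$ has a local minimizer within distance $\eta$ of $x$. Theorem~6.1 of~\cite{bkm} says that $O(\ef^{-1}+\ed^{-\nu})$ iterations produce $x$, $\bar x$, and $y$ such that
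\begin{equation}\label{goal}
\begin{array}{c}
h(y)\le\ef,\qquad d(\bar x,x)\le\ed,\\[1mm]
x \mbox{ is $\eta$-$(M,p)$-critical for } f(\cdot,y)+\alpha d(\bar x,\cdot)^\nu .
\end{array}
\end{equation}
Each iteration includes a restoration and an inner minimization, for which \cite[Theorem~5.2]{bkm} allows $O(\eta^{-q})$ evaluations and subproblems.

We attach a known price $c(y)>0$ to each precision. It is charged for an evaluation of $f(\cdot,y)$, and also for a subproblem at precision $y$, including the construction of its model. Restorations only select a precision and are counted separately. In the application of~\cite{bkm}, for example, $y$ is the length of a simulation and the model is a shorter simulation, so it is natural to take $c(y)$ proportional to $y$. Our contributions are the following.
\begin{enumerate}
\item We obtain (\ref{goal}) with $\bar x=x$ after $O(\log\ef^{-1})$ restorations. The algorithm does not use (\ref{beta}).
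\item The expected total cost is $O(W+c_K)$, where $c_K$ is the price of the final precision and $W$, defined in (\ref{W}), measures the cost of a descent guided by the true errors (Theorem~\ref{mainteo}). No relation between different precisions is assumed.
\item This estimate is optimal up to absolute constants (Theorem~\ref{lowerteo}).
\item If only evaluations of $f$ are counted, their number can be bounded independently of $\ef$, $\ed$, and $\eta$ under the assumptions of~\cite{bkm} (Theorems~\ref{cheapteo} and~\ref{mainteo}).
\end{enumerate}
The first item alone could be achieved by restoring first and doing all the work at the final precision. The second is the main result.

\section{Main algorithm}\label{main}

Fix $x_0\in\Omega$, $\bar y_0\in Y$, $r\in(0,1)$, $\alpha\ge0$, $\nu>0$, $\sm>0$, $\ef\in(0,h(\bar y_0))$, and $\eta>0$. Define
\[
R_\sigma(t)=\alpha t^\nu+\sigma t^q,\qquad a=\tfrac14R_{\sm}(\eta).
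\]

\begin{assump}\label{a1}
Whenever $h(y)>\ef$, one can compute $\yre\in Y$ satisfying (\ref{erre}).
\end{assump}

\begin{assump}\label{a2}
For every $y\in Y$, the function $f(\cdot,y)$ is bounded below.
\end{assump}

\begin{assump}\label{a3}
There are $L\ge\sm/2$ and functions $m_y:\Omega\times\Omega\to\R$ such that, for all $x,z\in\Omega$ and $y\in Y$,
\begin{equation}\label{model}
m_y(x,x)=0,\qquad f(z,y)\le f(x,y)+m_y(x,z)+L\,d(x,z)^q .
\end{equation}
Moreover, for $\sigma\in[\sm,2L]$ and $\theta\in\{3/4,1\}$, one can compute a solution of
\begin{equation}\label{sub}
\mbox{Minimize } m_y(x,z)+\theta R_\sigma(d(x,z)) \mbox{ subject to } z\in\Omega .
\end{equation}
\end{assump}

The model of $f(\cdot,y)+\alpha d(\bar x,\cdot)^\nu$ is then
\[
M(x,z)=f(x,y)+m_y(x,z)+\alpha d(\bar x,z)^\nu,
\]
and it satisfies (\ref{oldmodel}). The algorithm does not know $L$.\\

\noindent
\textbf{Remark 3.1.} The setting of~\cite{bkm} is included. Given a model $M$ as in (\ref{oldmodel}) with $\bar x=x$, put $m_y(x,z)=M(x,z)-f(x,y)-\alpha d(x,z)^\nu$. Then (\ref{model}) holds, and (\ref{sub}) with $\theta=1$ is the subproblem of~\cite{bkm}. If the weight of the term $d^\nu$ cannot be changed in the subproblems, leave this term inside $m_y$ and apply our results with $\alpha=0$. Both subproblems then have the form used in~\cite{bkm}, and the conclusion (\ref{goal}) is the same. The condition $L\ge\sm/2$ is met by enlarging $L$. A normalization of this kind is also implicit in~\cite{bkm}, whose inner algorithm may accept $\sigma=\sm$.\\

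\noindent
\textbf{The levels.} Starting from $\bar y_0$, put $\bar y_{i+1}=\bar y_i^{\mathrm{re}}$ until $h(\bar y_N)\le\ef$. Keep $\bar y_N$. Then scan the chain backwards, keeping a member if its price is at most half the price of the last one kept. Call the retained members $y_0,\dots,y_K=\bar y_N$, in their original order, and write
\[
c_k=c(y_k),\qquad f_k=f(\cdot,y_k),\qquad m_k=m_{y_k},\qquad \varphi=f_K .
\]
Every discarded member is followed by a retained one of less than twice its price. Since $c_{k+1}\ge2c_k$,
\begin{equation}\label{geom}
\sum_{\ell\le k}c_\ell\le2c_k,\qquad \sum_{\ell\le K}\sqrt{c_\ell/c_K}\le 2+\sqrt2<\tfrac72 .
\end{equation}
Let $z_k(x,\sigma)$ be a fixed solution of (\ref{sub}) for $y=y_k$ and $\theta=3/4$, and let $-\psi_k(x,\sigma)$ be the optimal value. The \emph{predicted decrease} $\psi_k(x,\sigma)$ is nonnegative and nonincreasing in $\sigma$.

\begin{lem}\label{basic}
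Suppose that Assumptions~\ref{a1} and~\ref{a3} hold.
\begin{description}
\item[(a)] If $\sigma\in[\sm,2L]$ and $\psi_K(x,\sigma)\le R_\sigma(\eta)/4$, then (\ref{goal}) holds with $y=y_K$ and $\bar x=x$.
\item[(b)] If $\sigma\ge4L/3$ and $z=z_k(x,\sigma)$ is defined, then $f_k(z)\le f_k(x)-\psi_k(x,\sigma)$.
\end{description}
\end{lem}

\begin{pro}
For (a), let $z$ solve (\ref{sub}) with $y=y_K$ and $\theta=1$. Comparison with $x$ gives
\[
0\ge m_K(x,z)+R_\sigma(d(x,z))\ge-\psi_K(x,\sigma)+\tfrac14R_\sigma(d(x,z)).
\]
As $R_\sigma$ is strictly increasing, $d(x,z)\le\eta$. Part (b) follows from (\ref{model}) and $Lt^q\le\frac34R_\sigma(t)$.
\end{pro}

The algorithm stores the largest relative discrepancy $\rho_\ell$ observed between levels $\ell$ and $\ell+1$, together with the point $w_\ell$ at which it was observed.\\

\noindent
\textbf{Algorithm 3.1.}
\begin{description}
\item[Step 0.] \textit{Restoration phase.} Compute $y_0,\dots,y_K$. Set $k\leftarrow0$, $x\leftarrow x_0$, $\sigma\leftarrow\sm$, and $\rho_\ell\leftarrow0$, $w_\ell\leftarrow x_0$ for $0\le\ell<K$.

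\item[Step 1.] \textit{Trial point and audit.} Let $z=z_k(x,\sigma)$. With fresh randomness, draw $J\in\{k,\dots,K\}$ so that
\begin{equation}\label{prob}
\mathbb P(J\ge\ell)=\frac{c_k}{\sqrt{c_\ell c_K}},\qquad k<\ell\le K .
\end{equation}
For $\ell=k,\dots,J$, compute $\psi_\ell=\psi_\ell(x,\sigma)$, $f_\ell(x_0)$, $f_\ell(x)$, and $f_\ell(z)$. For $\ell=k,\dots,J-1$, let
\begin{equation}\label{delta}
\delta_\ell=\frac{\max\Big\{|\psi_{\ell+1}-\psi_\ell|,\ \max\limits_{u\in\{x_0,x,z\}}|f_{\ell+1}(u)-f_\ell(u)|\Big\}}{\max\{\psi_\ell,a\}},
\end{equation}
and, if $\delta_\ell>\rho_\ell$, set $\rho_\ell\leftarrow\delta_\ell$ and $w_\ell\leftarrow x$.

\item[Step 2.] \textit{Stopping test.} If $J=K$ and $\psi_K\le a$, return $(x,y_K)$.

\item[Step 3.] \textit{Updating the level.} If $\sum_{\ell=k}^{K-1}\rho_\ell\le1/12$, go to Step~4. Otherwise, increase $k$ to the first index for which this inequality holds, replace $x$ by a point of $\{x_0,x,w_{k-1},\dots,w_{K-1}\}$ with the smallest value of $f_k$, and go to Step~1.

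\item[Step 4.] \textit{Optimization phase.} If $f_k(z)\le f_k(x)-\psi_k$, set $x\leftarrow z$. Otherwise, set $\sigma\leftarrow3\sigma/2$. Go to Step~1.
\end{description}

\begin{lem}\label{defined}
Suppose that Assumptions~\ref{a1} and~\ref{a3} hold. Then Algorithm~3.1 is well defined, $\sigma$ remains in $[\sm,2L]$, and $\sigma$ is increased at most
\[
\Lambda=\log_{3/2}(2L/\sm)
\]
times. Any pair returned satisfies (\ref{goal}) with $\bar x=x$.
\end{lem}

\begin{pro}
By Lemma~\ref{basic}(b), $\sigma$ is increased only when $\sigma<4L/3$. The last assertion follows from Lemma~\ref{basic}(a), because $a\le R_\sigma(\eta)/4$.
\end{pro}

\section{The cost of the algorithm}\label{cost}

Assumptions~\ref{a1}--\ref{a3} are in force throughout this section. We begin with the quantity against which the cost is measured. Put $\varphi_*=\inf\varphi$ and $\Delta=\varphi(x_0)-\varphi_*$. For $t\in(\varphi_*,\varphi(x_0)]$, let
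\[
s(t)=\max\big\{a,\ \inf\{\psi_K(x,2L):\varphi(x)\ge t\}\big\}.
\]
At a point of height at least $t$ that fails the stopping test, the finest level predicts a decrease of at least $s(t)$. For $s>0$ and $\ell<K$, let
\[
\lambda_\ell(s)=\max\left\{\frac{\|f_{\ell+1}-f_\ell\|_\infty}{s},\
\sup_{x\in\Omega,\ \sigma\in[\sm,2L]}\frac{|\psi_{\ell+1}(x,\sigma)-\psi_\ell(x,\sigma)|}{\max\{\psi_\ell(x,\sigma),s\}}\right\},
\]
which may be infinite, and
\[
\kappa(s)=\min\Big\{k\in\{0,\dots,K\}:\sum_{\ell=k}^{K-1}\lambda_\ell(s)\le\tfrac1{15}\Big\}.
\]
Thus $\kappa(s)$ is the cheapest level that resolves a decrease of size $s$. The function $s(\cdot)$ is nondecreasing and $\kappa(\cdot)$ is nonincreasing. Since $|\psi_{\ell+1}-\psi_\ell|\le\|m_{\ell+1}-m_\ell\|_\infty$,
\begin{equation}\label{ek}
\kappa(s)\le k\quad\mbox{if}\quad
e_k:=\sum_{\ell=k}^{K-1}\max\{\|f_{\ell+1}-f_\ell\|_\infty,\|m_{\ell+1}-m_\ell\|_\infty\}\le\frac s{15}.
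\end{equation}
A descent that gains $s(t)$ at the price $c_{\kappa(s(t))}$ suggests the definition
\begin{equation}\label{W}
W=\int_{\varphi_*}^{\varphi(x_0)}\frac{c_{\kappa(s(t))}}{s(t)}\,dt\ \le\ \frac{\Delta}{a}\,c_{\kappa(a)} .
\end{equation}
None of these quantities is available to the algorithm.

An \emph{iteration} begins at each visit to Step~1. Its \emph{level} is the value of $k$ at that moment and its \emph{weight} is $c_k$. Formula (\ref{delta}) defines $\delta_k,\dots,\delta_{K-1}$, whether or not the audit computes them. We call the iteration
\begin{itemize}
\item \emph{misleading} if $\sum_{\ell=k}^{K-1}\delta_\ell>1/6$;
\item \emph{terminal} if it is not misleading and $\psi_K(x,\sigma)\le a$;
\item \emph{regular} otherwise.
\end{itemize}
The type is determined before $J$ is drawn. A regular iteration that sets $x\leftarrow z$ at Step~4 is called \emph{productive}. The following lemma explains the choice (\ref{prob}).

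\begin{lem}\label{waste}
The expected total weight of the misleading iterations is at most $7c_K$, and that of the terminal iterations is at most $c_K$.
\end{lem}

\begin{pro}
The quantity
\[
\Phi=\sum_{\ell=0}^{K-1}\sqrt{c_{\ell+1}c_K}\,\min\{\rho_\ell,1/6\}
\]
starts at zero, never decreases, and is at most $7c_K/12$ by (\ref{geom}). At the beginning of an iteration of level $k$ we have $\sum_{\ell\ge k}\rho_\ell\le1/12$, by Step~3. If the iteration is misleading, we also have $\sum_{\ell\ge k}\min\{\delta_\ell,1/6\}\ge1/6$. The number $\delta_\ell$ is computed with probability $c_k/\sqrt{c_{\ell+1}c_K}$. Hence, conditionally on the past, the expected increase of $\Phi$ at a misleading iteration is at least
\[
c_k\sum_{\ell=k}^{K-1}\big(\min\{\delta_\ell,1/6\}-\rho_\ell\big)\ge\frac{c_k}{12}.
\]
Summing over the first $n$ iterations, taking expectations, and letting $n\to\infty$ proves the first claim.

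A terminal iteration of level $k$ stops the algorithm with conditional probability $c_k/c_K$. The algorithm stops at most once, and the second claim follows in the same way.
\end{pro}

The rest of the analysis is deterministic. We use an elementary estimate twice.

\begin{lem}\label{drift}
Let $b>0$, and let the nonnegative numbers $\psi_k,\dots,\psi_K$ and $\xi_k,\dots,\xi_{K-1}$ satisfy $|\psi_{\ell+1}-\psi_\ell|\le\xi_\ell\max\{\psi_\ell,b\}$ and $\sum_\ell\xi_\ell\le1/6$. Then
\[
|\psi_K-\psi_k|\le D:=\sum_{\ell=k}^{K-1}\xi_\ell\max\{\psi_\ell,b\}\le\tfrac15\max\{\psi_k,b\}.
\]
\end{lem}

\begin{pro}
For every $\ell$ we have $|\psi_\ell-\psi_k|\le D$. Therefore $6D\le\max\{\psi_k,b\}+D$.
\end{pro}

The next lemma says that a level is not entered prematurely.

\begin{lem}\label{early}
Let $t\in(\varphi_*,\varphi(x_0)]$ and $k>\kappa(s(t))$. Then $f_k(x)<t+s(t)/15$ at every iteration of level $k$.
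\end{lem}

\begin{pro}
Write $s=s(t)$. Since $k\ge1$, level $k$ can only be entered at Step~3, and at that moment
\begin{equation}\label{entry}
\sum_{\ell=k-1}^{K-1}\rho_\ell>\frac1{12},\qquad\mbox{whereas}\qquad\sum_{\ell=k-1}^{K-1}\lambda_\ell(s)\le\frac1{15}.
\end{equation}
Suppose that, at that moment, $\varphi(w_\ell)\ge t$ for all $\ell\ge k-1$. Fix such an $\ell$ with $\rho_\ell>0$. Let $\sigma'\in[\sm,2L]$ be the parameter in use when $\rho_\ell$ was recorded, and put $\psi_j=\psi_j(w_\ell,\sigma')$. By the definition of $s(t)$ and the monotonicity in $\sigma$, we have $s\le\max\{a,\psi_K\}$. Lemma~\ref{drift}, started at $\ell$ with $b=s$ and $\xi_j=\lambda_j(s)$, gives $\psi_K\le\psi_\ell+\frac15\max\{\psi_\ell,s\}$. Consequently,
\[
\max\{\psi_\ell,s\}\le\max\{\psi_\ell,a\}+\tfrac15\max\{\psi_\ell,s\},
\]
that is, $\max\{\psi_\ell,s\}\le\frac54\max\{\psi_\ell,a\}$. The numerator in (\ref{delta}) is at most $\lambda_\ell(s)\max\{\psi_\ell,s\}$. So $\rho_\ell\le\frac54\lambda_\ell(s)$, and summation over $\ell$ contradicts (\ref{entry}).

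Thus one of the points $w$ compared at Step~3 has $\varphi(w)<t$, and
\[
f_k(w)\le\varphi(w)+s\sum_{\ell=k}^{K-1}\lambda_\ell(s)<t+s/15 .
\]
Step~3 chooses $x$ with $f_k(x)\le f_k(w)$, and $f_k(x)$ does not increase while the level is $k$.
\end{pro}

\begin{lem}\label{productive}
In every run, the total weight of the productive iterations is at most $5W+c_K/3$.
\end{lem}

\begin{pro}
Consider a productive iteration of level $k$ and write $\psi=\psi_k$. Apply Lemma~\ref{drift} with $b=a$ and $\xi_\ell=\delta_\ell$. Since $a<\psi_K\le\psi+D$, we get $5D\le\max\{\psi,a\}\le\psi+D$, so $D\le\psi/4$. By (\ref{delta}),
\begin{equation}\label{close}
a<\psi_K\le\tfrac54\psi,\qquad|f_k(u)-\varphi(u)|\le\tfrac14\psi\quad\mbox{for }u\in\{x_0,x,z\}.
\end{equation}
Assign to the iteration the open interval
\[
I=\big(f_k(x)-\tfrac34\psi,\ f_k(x)-\tfrac14\psi\big).
\]
We have $f_k(z)\le f_k(x)-\psi$ and, by Steps~0, 3, and~4, $f_k(x)\le f_k(x_0)$. So (\ref{close}) shows that $I$ lies above $\varphi(z)$ and below both $\varphi(x)$ and $\varphi(x_0)$. For $t\in I$ it follows that $s(t)\le\max\{a,\psi_K\}\le\frac54\psi$. Hence
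\begin{equation}\label{gain}
\int_I\frac{dt}{s(t)}\ge\frac25 .
\end{equation}
The intervals belonging to level $k$ are disjoint, because $I\subset(f_k(z),f_k(x))$ and $f_k$ does not increase at that level. Let $n_k$ be their number and $U_k$ their union.

The set $T_k=\{t\in(\varphi_*,\varphi(x_0)]:\kappa(s(t))<k\}$ is empty or is an interval with right endpoint $\varphi(x_0)$. If $t\in T_k$, Lemma~\ref{early} places $U_k$ below $t+s(t)/15$. As $s(\cdot)$ is nondecreasing, the integral of $1/s$ over $U_k\cap[t,\infty)$ is at most $1/15$. Letting $t$ decrease to $\inf T_k$ gives the same bound over $U_k\cap T_k$. By (\ref{gain}),
\[
\frac25\,n_k\le\frac1{15}+\int_{\{t:\ \kappa(s(t))\ge k\}}\frac{dt}{s(t)} .
\]
Multiplying by $c_k$, summing over $k$, and using (\ref{geom}), we obtain $\frac25\sum_kn_kc_k\le\frac2{15}c_K+2W$.
\end{pro}

\begin{teo}\label{costteo}
Algorithm~3.1 stops with probability one, and its expected cost is at most
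\[
90\,W+(176+18\Lambda)\,c_K .
\]
\end{teo}

\begin{pro}
A regular iteration that is not productive increases either $k$ or $\sigma$. Those that increase $k$ have total weight at most $\sum_{k<K}c_k\le c_K$. Those that increase $\sigma$ have total weight at most $\Lambda c_K$. By Lemmas~\ref{waste} and~\ref{productive}, the expected total weight of all iterations is therefore at most $5W+(28/3+\Lambda)c_K$. Every weight is at least $c_0$, so the algorithm stops almost surely.

Step~1 performs one subproblem and three evaluations at each of the levels $k,\dots,J$. By (\ref{prob}) and (\ref{geom}), its conditional expected cost is at most
\[
4c_k+4c_k\sum_{\ell>k}\sqrt{c_\ell/c_K}\le18c_k .
\]
The only other operations are the $K-k+3$ evaluations made when level $k$ is entered. In total they cost at most $c_K\sum_{i\ge0}(i+3)2^{-i}=8c_K$. Adding the two contributions gives the bound.
\end{pro}

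\section{A lower bound}\label{lower}

Fix the parameters of Section~\ref{main}, with $L=\sm/2$. Let $Y=\{y_0,\dots,y_K\}$, where $h(y_{k+1})\le rh(y_k)$, $c_{k+1}\ge2c_k$, and only $y_K$ satisfies $h\le\ef$. Fix error bounds $E_0\ge\dots\ge E_K=0$, and let
\[
C(e)=\min\{c_k:E_k\le e\}
\]
be the price of accuracy $e$. Finally, fix $H>0$ and a nondecreasing function $\bar s:[0,H]\to[a,\infty)$ with Lipschitz constant at most $1/14$.

Let $\mathcal P$ be the class of problems that satisfy Assumptions~\ref{a1}--\ref{a3} and have $\varphi\ge0$, $\varphi(x_0)=H$, $s\ge\bar s$ on $(\varphi_*,H]$, and $e_k\le E_k$ for all $k$. Put
\[
V(\tau)=\int_0^H\frac{C(\tau\bar s(t))}{\bar s(t)}\,dt .
\]
By (\ref{ek}) and Theorem~\ref{costteo}, the expected cost of Algorithm~3.1 on $\mathcal P$ is at most
\begin{equation}\label{upperP}
90\,V(1/15)+176\,c_K .
\end{equation}

A \emph{method} knows $\Omega$, $x_0$, and all the data just fixed. For the price $c_k$ it may ask for a value $f_k(x)$ or for the entire function $m_k(x,\cdot)$. Its decisions are measurable functions of a random seed and of the previous answers. (In the problems below, each answer is described by finitely many real numbers together with the queried point.) The method \emph{solves} a problem if it almost surely stops at a point $x$ that is $\eta$-$(M,p)$-critical for $\varphi+\alpha d(\bar x,\cdot)^\nu$ for some $\bar x\in\Omega$. No bound on $d(\bar x,x)$ is required.

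\begin{teo}\label{lowerteo}
If a method solves all problems in $\mathcal P$, then on some problem in $\mathcal P$ its cost is almost surely at least $V(56)/14-c_K$. If it solves all problems satisfying Assumptions~\ref{a1}--\ref{a3}, then on some problem in $\mathcal P$ its cost is almost surely at least $\max\{c_K,V(56)/28\}$.
\end{teo}

\begin{pro}
\textit{The construction.} Put $t_0=H$, $g_j=7\bar s(t_j)$, and $t_{j+1}=t_j-g_j$, and let $n$ be the first index with $t_{n+1}<0$. Let $\hat g_j\in[g_j,2g_j)$ be an integer power of two, and put $k_j=\min\{k:E_k<2\hat g_j\}$. Choose $\eta'>\eta$ with $R_{\sm}(\eta')\le5a$.

Let $\Omega$ consist of the pairs $x=(\omega,v)$, where $\omega$ is a sequence in $[0,1]$ and $v\in\mathbb Q\cap[0,1]$. Let $x_0=(0,0)$ and
\[
d((\omega,v),(\omega',v'))=\eta'\,\mathbf 1_{\omega\ne\omega'}+\eta\,|v-v'| .
\]
The closed ball $B_x$ of radius $\eta$ around $x$ consists of the points with the same sequence $\omega$. Draw $u_1,\dots,u_n$ independently and uniformly from $(0,1]$. The \emph{depth} $j(x)$ is the largest $j\le n$ such that $\omega_i=u_i$ for all $1\le i\le j$. All levels have the same objective function,
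\[
\varphi(x)=
\begin{cases}
t_{j(x)}-a+a/\mathrm{den}(v),&j(x)<n,\\
t_n,&j(x)=n,
\end{cases}
\]
where $\mathrm{den}(v)$ is the denominator of $v$ in lowest terms and $\mathrm{den}(0)=1$.

Let $x$ have depth $j$. If $j=n$ or $k<k_j$, define $m_k(x,x)=0$ and
\begin{equation}\label{blind}
m_k(x,z)=t_{\min\{j,j(z)\}}-\varphi(x),\qquad z\ne x .
\end{equation}
Otherwise, put $x^+=((u_1,\dots,u_{j+1},0,0,\dots),v)$ and define
\begin{equation}\label{sharp}
m_k(x,x^+)=t_{j+1}-\varphi(x),\qquad m_k(x,z)=\varphi(z)-\varphi(x)\quad(z\in B_x),
\end{equation}
using (\ref{blind}) for all the remaining points $z$. Note that (\ref{sharp}) applies to $k=K$ whenever $j<n$.

\textit{The problem belongs to $\mathcal P$.} Since $\varphi(z)\le t_{j(z)}$, we have $m_k(x,z)\ge\varphi(z)-\varphi(x)$, which gives (\ref{model}). In the first case the model is nonnegative, so $x$ solves (\ref{sub}). In the second case,
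\[
m_k(x,x^+)+R_{\sm}(\eta')<-g_j+6a\le-a,
\]
while $m_k(x,z)>-a$ for $z\ne x^+$. So $x^+$ solves (\ref{sub}), and
\begin{equation}\label{chi}
\psi_K(x,2L)\ge g_j-6a\ge\bar s(t_j)\ge\bar s(\varphi(x))\qquad(j<n).
\end{equation}
As $\varphi_*=t_n\ge0$, this gives $s\ge\bar s$ on $(\varphi_*,H]$.

At depth $j<n$, the two kinds of model differ by at most $g_j$. Hence $\|m_{\ell+1}-m_\ell\|_\infty$ is at most the largest $\hat g_j$ with $k_j=\ell+1$, and is zero if there is no such $j$. Distinct values of $\ell$ give distinct powers of two. For $\ell\ge k$ these powers are at most $E_k/2$, by the definition of $k_j$. Thus $e_k\le E_k$.

\textit{Points of depth less than $n$ are not critical.} On $B_x$, the function $m_K(x,\cdot)+\alpha d(\bar x,\cdot)^\nu+\sigma d(x,\cdot)^q$ is the sum of $a/\mathrm{den}(\cdot)$ and a continuous function. Every rational in $[0,1]$ is a limit of rationals in $[0,1]$ whose denominators tend to infinity. So there is no local minimizer in $B_x$, whatever $\bar x$ and $\sigma$ are.

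\textit{Every depth must be paid for.} Fix $j<n$. Simulate the method with all depths replaced by their minimum with $j$. Interrupt the simulation when it asks for a model of level at least $k_j$ at a point of truncated depth $j$. The simulation depends only on the seed and on $u_1,\dots,u_j$. It queries or returns countably many points, and almost surely none of them has $\omega_{j+1}=u_{j+1}$. On this event, it agrees with the true run until the interruption and names no point of depth greater than $j$. The true run must return a point of depth $n$, so the interruption occurs almost surely. These requests are distinct for distinct $j$. By Fubini's theorem, for some choice of $u_1,\dots,u_n$ the cost is almost surely at least $\sum_{j<n}c_{k_j}$.

Since $E_{k_j}<28\bar s(t_j)$, we have $c_{k_j}\ge C(28\bar s(t_j))$. On $[\max\{t_{j+1},0\},t_j]$ the Lipschitz condition gives $\bar s\ge\bar s(t_j)/2$. This interval therefore contributes at most $14\,C(28\bar s(t_j))$ to $V(56)$. Summing over $j\le n$ yields
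\[
V(56)\le14\Big(\sum_{j<n}c_{k_j}+c_K\Big),
\]
which proves the first assertion.

\textit{The last level must be consulted.} Suppose that the method solves all problems, and fix the problem just found. Replace its pair $(f_K,m_K)$ by the one constructed with $n=1$, $t_0=7a$, $t_1=0$, and an independent $u_1'$. Assumptions~\ref{a1}--\ref{a3} still hold. A run that never consults level $K$ is unchanged, and its output almost surely has depth zero with respect to $u_1'$, so it is not critical. Such runs must therefore have probability zero. The cost is thus at least $\max\{c_K,V(56)/14-c_K\}\ge\max\{c_K,V(56)/28\}$.
\end{pro}

If halving the error multiplies its price by at most a fixed factor, then $V(1/15)$ and $V(56)$ are comparable, and the second bound matches (\ref{upperP}) up to a constant factor.

\section{Inexpensive models}\label{cheap}

The lower bound depends on models being charged. If they are much cheaper than values of $f$, it is better to follow the finest model and check the descent only rarely. Postponed descent tests go back to the watchdog technique~\cite{cplp}, and for smooth problems function values can be avoided altogether~\cite{gjt}. Here they are used only to certify the requirement $\sigma\le2L$ in the definition of criticality.

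Put $\sigma_i=(3/2)^i\sm$, and call a pair $(x,\sigma)$ \emph{settled} if $\psi_K(x,\sigma)\le R_\sigma(\eta)/4$. Deciding this takes one subproblem.\\

\noindent
\textbf{Algorithm 6.1.}
\begin{description}
\item[Step 1.] Compute $y_K$ and $\varphi(x_0)$. Find the first $i\ge0$ such that $(x_0,\sigma_i)$ is settled. Set $x\leftarrow x_0$, $\hat x\leftarrow x_0$, and $j\leftarrow0$.
\item[Step 2.] If $i=0$, return $(\hat x,y_K)$. If $(x,\sigma_{i-1})$ is settled, set $\hat x\leftarrow x$ and $i\leftarrow i-1$, and repeat Step~2.
\item[Step 3.] Set $x\leftarrow z_K(x,\sigma_{i-1})$ and $j\leftarrow j+1$. If $j=\lceil2^n/a\rceil$ for some integer $n\ge0$, evaluate $\varphi(x)$ and, if $\varphi(x)\ge\varphi(x_0)-ja$, return $(\hat x,y_K)$. Go to Step~2.
\end{description}

\begin{teo}\label{cheapteo}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and that (\ref{sub}) can be solved for all $\sigma\ge\sm$. Then Algorithm~6.1 stops, and (\ref{goal}) holds with $x=\bar x=\hat x$ and $y=y_K$. The algorithm makes at most $2+\lceil\log_2\max\{1,\Delta\}\rceil$ evaluations of $f$ and solves at most
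\[
\left\lceil\frac{\max\{1,2\Delta\}}{a}\right\rceil+3+2\log_{3/2}\frac{\max\{2L,4\Delta\eta^{-q}\}}{\sm}
\]
subproblems.
\end{teo}

\begin{pro}
By Lemma~\ref{basic}(b), $\psi_K(x_0,\sigma)\le\Delta$ when $\sigma\ge2L$. So $(x_0,\sigma)$ is settled for $\sigma\ge\max\{2L,4\Delta\eta^{-q}\}$. The index $i_0$ found at Step~1 is therefore at most one plus the logarithm in the statement.

The pair $(\hat x,\sigma_i)$ is always settled. By Lemma~\ref{basic}(a), it suffices to show that $\sigma_i\le2L$ on return. This is clear at Step~2. Suppose that the algorithm returns at Step~3 with $\sigma_i>2L$. Since $i$ never increases, all $j$ moves were made from unsettled pairs with $\sigma\ge\sigma_{i-1}>4L/3$. By Lemma~\ref{basic}(b), each of them decreased $\varphi$ by more than $a$. This contradicts the test that caused the return.

For $n=\lceil\log_2\max\{1,\Delta\}\rceil$ and $j=\lceil2^n/a\rceil$, we have $ja\ge\Delta$, so the test succeeds if it is reached. Hence there are at most $n+2$ evaluations and $\lceil2^n/a\rceil$ moves. Besides one subproblem per move, at most $2i_0+1$ subproblems are solved.
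\end{pro}

\section{Condensed theoretical results}\label{condensed}

We can now state the improvement of \cite[Theorem~6.1]{bkm}. By Remark~3.1, it applies under the hypotheses of that theorem.

\begin{teo}\label{mainteo}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. With probability one, Algorithm~3.1 returns a pair $(x,y)$, and the following statements hold.
\begin{description}
\item[(i)] $h(y)\le\ef$ and $x$ is $\eta$-$(M,p)$-critical for $f(\cdot,y)+\alpha d(x,\cdot)^\nu$. That is, (\ref{goal}) holds with $\ed=0$.
\item[(ii)] The number of restorations is at most $\lceil\log(h(\bar y_0)/\ef)/\log(1/r)\rceil$.
\item[(iii)] The expected cost of all evaluations and subproblems is at most
\[
90\int_{\varphi_*}^{\varphi(x_0)}\frac{c_{\kappa(s(t))}}{s(t)}\,dt+\Big(176+18\log_{3/2}\frac{2L}{\sm}\Big)\,c(y).
\]
\item[(iv)] If all prices are equal, the algorithm is deterministic and performs at most
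\[
\frac{4\Delta}{\alpha\eta^\nu+\sm\eta^{p+1}}+\log_{3/2}\frac{2L}{\sm}+1
\]
iterations, each with one subproblem and at most three evaluations.
\item[(v)] If $f\ge f_{\min}$ and the restorations satisfy (\ref{beta}) at $x_0$, then
\[
\Delta\le f(x_0,\bar y_0)-f_{\min}+\frac{\beta h(\bar y_0)}{1-r}.
\]
In particular, the number of evaluations in Theorem~\ref{cheapteo} is then bounded independently of the tolerances.
\end{description}
\end{teo}

\begin{pro}
Item (i) is Lemma~\ref{defined}, item (ii) follows from (\ref{erre}), and item (iii) is Theorem~\ref{costteo}. If all prices are equal, then $K=0$. Every iteration but the last then increases $\sigma$ or decreases $\varphi$ by more than $a$, which gives (iv). For (v), add the inequalities (\ref{beta}) along the chain and use $h(\bar y_i)\le r^ih(\bar y_0)$.
\end{pro}

\noindent
\textbf{Remark 7.1.} Randomness affects only the cost, never the correctness of the output. One may also interleave the operations of Algorithm~3.1 with those of its single-level version at $y_K$, keeping their expenses within $c_K$ of each other. This preserves the order of (iii) and gives the bound $O(c_K(\Delta/a+\Lambda+1))$ in every run.\\

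The following corollary evaluates (iii) when prices are polynomial in the accuracy. Note that, for $\eta\le1$, the number $a$ is of order $\eta^{\min\{\nu,p+1\}}$ if $\alpha>0$ and of order $\eta^{p+1}$ if $\alpha=0$.

\begin{coro}\label{rates}
Suppose, in addition to Assumptions~\ref{a1}--\ref{a3}, that $f\ge f_{\min}$, that $c(y)=h(y)^{-\gamma}$ with $\gamma>0$, and that for some $r_0,\beta>0$ every restoration satisfies
\[
h(\yre)\ge r_0h(y),\qquad
\max\{\|f(\cdot,\yre)-f(\cdot,y)\|_\infty,\|m_{\yre}-m_y\|_\infty\}\le\beta h(y).
\]
Then, with constants independent of $\ef$ and of $\eta\in(0,1]$, the expected cost of Algorithm~3.1 is
\begin{equation}\label{rate}
O\big(\ef^{-\gamma}+a^{-1}\max\{\ef,a\}^{-\gamma}\big).
\end{equation}
Suppose also that $\psi_K(x,2L)\ge\mu(\varphi(x)-\varphi_*)^b$ for all $x$, with fixed $\mu>0$ and $b\ge1$. If $b>1$, the factor $a^{-1}$ in (\ref{rate}) can be replaced by $a^{1/b-1}$. If $b=1$ and $\ef\le a$, the expected cost is $O(\ef^{-\gamma})$.
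\end{coro}

\begin{pro}
All members of the chain have $h\ge r_0\ef$, so $c_K=O(\ef^{-\gamma})$. By Theorem~\ref{mainteo}(v), $\Delta=O(1)$. Given $s>0$, let $\bar y_i$ be the first member with $\beta h(\bar y_i)/(1-r)\le s/15$, or the last member if there is none. Then
\[
h(\bar y_i)\ge\min\{h(\bar y_0),\ r_0(1-r)s/(15\beta)\}.
\]
The first retained member $y_k$ at or after $\bar y_i$ has $c_k\le2c(\bar y_i)$ and, by the triangle inequality, $e_k\le s/15$. By (\ref{ek}),
\[
c_{\kappa(s)}=O(1+\max\{\ef,s\}^{-\gamma}).
\]
Since $c_{\kappa(s)}/s$ is nonincreasing in $s$, we may replace $s(t)$ in (\ref{W}) by a lower bound. The bound $a$ gives (\ref{rate}). For the other assertions, use $\max\{a,\mu\tau^b\}$ with $\tau=t-\varphi_*\le\Delta$, together with
\[
\int_0^\infty\frac{d\tau}{\max\{a,\mu\tau^b\}}=O(a^{1/b-1})\quad(b>1),\qquad
\int_0^\infty\frac{d\tau}{\max\{a,\mu\tau\}^{1+\gamma}}=O(a^{-\gamma}).
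\]
\end{pro}

The algorithm is not told $\beta$, $\mu$, or $b$. Working only at the final precision gives the bound $O(a^{-1}\ef^{-\gamma})$. In contrast, when $\ef\le a^{1+1/\gamma}$, (\ref{rate}) says that the whole minimization costs, on average, as much as a bounded number of operations at that precision.

The orders in Corollary~\ref{rates} are attained. Apply Theorem~\ref{lowerteo} with $h(y_k)=2^{-k/\gamma}$, $E_k=\beta h(y_k)$ for $k<K$, and either $\bar s\equiv a$ or $\bar s(t)=\max\{a,\mu t^b\}$ with $\mu$ small. In the latter case, the growth condition follows from (\ref{chi}).

\section{Final remarks}\label{final}

Inexact Restoration was brought to problems with variable precision in order to save expensive evaluations without relying on error estimates. Theorems~\ref{mainteo} and~\ref{lowerteo} determine how large this saving can be in the metric framework of~\cite{bkm}. Up to absolute constants in cost and accuracy, the absence of error bounds is paid for by a number of operations at the final precision that does not depend on the tolerances.

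The results have limits. Prices are assumed to be known and subproblems to be solved exactly. As in~\cite{bkm}, criticality refers to the model at the final precision. The problems in the lower bound are discontinuous, so better bounds may hold for smooth or convex classes. We have not optimized the constants or tested the algorithms numerically. We do not know whether a deterministic method can attain the bound of Theorem~\ref{costteo}.

\end{document}
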